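\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\def\E{\mathrm{E}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\r{\mathbf{r}}
\def\c{\mathbf{c}}
\def\w{\mathbf{w}}
\def\PP{\mathbb{P}}
\def\QQ{\mathbb{Q}}
\def\KL{\mathrm{KL}}
\def\Reg{\mathrm{Regret}_T}
\def\Vio{\mathrm{Violation}_T}
\def\hl{\widehat{\boldsymbol{\ell}}}

\begin{document}
\mainmatter
\title{Sharp Bounds for Constrained Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A learner chooses among $K$ actions for $T$ rounds, collects adversarial rewards, and must respect a linear constraint that it sees only through random samples. With square-root regret, the best known bounds on the expected violation are of order $\sqrt{T\ln T}$ in general and $\sqrt T/\rho$ when the constraint can be met with margin $\rho$. We give a penalized exponentially weighted average (PEWA) algorithm with regret at most $\sqrt{(T/2)\ln K}+\sqrt T$ and violation $O(\sqrt{T\ln(K\mu)})$, where $\mu=\min\{\sqrt T,1/\rho\}$. The dependence on the margin thus drops from $1/\rho$ to $\sqrt{\ln(1/\rho)}$. The algorithm does not know $\rho$, and violations are not allowed to cancel across rounds. We prove matching lower bounds for large $\mu$, with the exact leading constant whenever one of $\ln K$ and $\ln\mu$ dominates the other. In particular, for fixed $K$ and no margin, the minimax violation is $(\frac12+o(1))\sqrt{T\ln T}$. We also determine the optimal order under bandit feedback.
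\end{abstract}

\section{Introduction}

In many sequential decision problems a large reward is useful only if some other requirement is met along the way. A transmitter has a limit on its average power, and an advertiser has a target for its return on spending. The effect of each action on the requirement is usually unknown and has to be estimated from noisy observations. A learner who trusts these estimates too much will discard good actions that are in fact allowed. A learner who trusts them too little will keep playing actions that are not.

Mahdavi, Yang and Jin~\cite{MYJ} formalized this problem for adversarial rewards and a stochastic constraint. Their main theorem gives expected regret $3\sqrt{T\ln K}$ and expected violation $O(T^{3/4})$, and they asked whether the violation can be reduced. Two kinds of answer are now known. If some decision satisfies the constraint with margin $\rho>0$, violation $O(\sqrt T/\rho)$ is attainable~\cite{YNW}. With no margin, violation $O(\sqrt{T\ln T})$ is attainable for fixed $K$~\cite{Agg,SKCMG}, and under Gaussian noise this order is necessary~\cite{Agg}. The first bound is the better one only when $\rho\gtrsim1/\sqrt{\ln T}$. These results do not say what a smaller margin is worth, and they do not identify the leading constant.

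We address both questions. Let $\mu=\min\{\sqrt T,1/\rho\}$. Our contributions are: 1) an algorithm that, without knowing $\rho$, has regret at most $\sqrt{(T/2)\ln K}+\sqrt T$ and violation at most
\begin{equation}\label{eq:intro}
\sqrt{2T\ln K}+\sqrt{2T\ln(1+\mu)}+7\sqrt T,
\end{equation}
even if slack in one round cannot offset violation in another; 2) lower bounds showing that (\ref{eq:intro}) is optimal within a factor $3+o(1)$ when $\mu\to\infty$ and $\ln K=o(T)$; 3) the exact asymptotic minimax violation in this regime, namely $\sqrt{(T/2)\ln\mu}$ if $\ln K=o(\ln\mu)$ and $\sqrt{2T\ln K}$ if $\ln\mu=o(\ln K)$; 4) a high probability bound, and a bandit algorithm with regret $5\sqrt{KT}$ and violation of optimal order.

\medskip\noindent\textbf{Notations.} Vectors are bold, $x^t_i$ is coordinate $i$ of $\mathbf x_t$, and $\circ$ is the coordinatewise product. We write $[K]=\{1,\dots,K\}$ and $[x]_+=\max\{x,0\}$. The probability simplex on $[K]$ is $\Delta$, the all-ones vector is $\mathbf 1$, and $\KL$ is relative entropy. We read $1/0$ as $\infty$.

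\section{Statement of the Problem}

We use the model of~\cite{MYJ}, with $K\ge2$ and a known horizon $T\ge2$. An \emph{instance} consists of an arbitrary sequence of rewards $\r_1,\dots,\r_T\in[0,1]^K$ fixed before play, a known threshold $c_0\in[0,1]$, and an unknown distribution on $[0,1]^K$ with mean $\c$. The vectors $\c_1,\dots,\c_T$ are independent samples from this distribution. In round $t$ the learner chooses $\p_t\in\Delta$ and draws an action $i_t\sim\p_t$. With \emph{full information} it then sees $\r_t$ and $\c_t$. With \emph{bandit} feedback it sees only $r^t_{i_t}$ and $c^t_{i_t}$.

A decision $\p\in\Delta$ is \emph{feasible} if $\p^\top\c\ge c_0$. We assume only that a feasible decision exists, so that the \emph{margin}
\[
\rho=\max_{\p\in\Delta}\p^\top\c-c_0
\]
is nonnegative. Slater's condition is the stronger assumption $\rho>0$. The performance measures are
\begin{gather*}
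\Reg=\max_{\p^\top\c\ge c_0}\sum_{t=1}^T(\p-\p_t)^\top\r_t,\\
\Vio=\Big[\sum_{t=1}^T(c_0-\p_t^\top\c)\Big]_+,\qquad
\Vio^+=\sum_{t=1}^T[c_0-\p_t^\top\c]_+ .
\end{gather*}
The measure used in~\cite{MYJ} is $\Vio$, which is at most $\Vio^+$. We prove upper bounds for $\Vio^+$ and lower bounds for $\Vio$, so every result holds for both. The margin enters through
\begin{equation}\label{eq:H}
H=\frac{T}{1+\rho\sqrt T}\quad\text{and}\quad\mu=\min\{\sqrt T,1/\rho\},\quad\text{which satisfy}\quad\frac\mu2\le\frac H{\sqrt T}\le\mu .
\end{equation}

\section{Related Works}

Mannor, Tsitsiklis and Yu~\cite{MTY} showed that sublinear regret and violation are incompatible when the constraint is also adversarial. For stochastic constraints, most work after~\cite{MYJ} follows one of two approaches.

The first is primal-dual and applies to general convex problems. Yu, Neely and Wei~\cite{YNW} obtained $O(\sqrt T)$ regret and $O(\sqrt T/\rho)$ violation, and \cite{WYN} replaced Slater's condition by a bound on the Lagrange multipliers. Building on the exponential potential of Sinha and Vaze~\cite{SV}, Yu, Lee and Lee~\cite{YLL} removed these assumptions with violation $O(\sqrt T\ln T)$. Aggarwal~\cite{Agg} improved this to $O(\sqrt{T\ln T})$ on every interval, assuming only finite variance. For noisy constraints, all of these bounds allow cancellation across rounds. Aggarwal also proved that regret $R$ forces violation $\frac\sigma2\sqrt{T\ln(T/4R)}$ under Gaussian noise of variance $\sigma^2$, on an instance with no margin. Our Theorem~\ref{thm:lower}(a) uses the same kind of reduction to a two-point test. It adds the dependence on the margin and obtains the sharp constant.

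The second approach runs a regret minimizer on an optimistic estimate of the feasible set~\cite{BCCF,SCMG,SKCMG}. With full information, Stradi et al.~\cite{SKCMG} obtain $\widetilde O(\sqrt T)$ regret and $\Vio^+\le2+16\sqrt{T\ln(KT/\epsilon)}$ with probability $1-\epsilon$. With bandit feedback, Bernasconi et al.~\cite{BCCF} obtain regret $O(\sqrt{KT\ln(K/\epsilon)})$ and violation $O(\sqrt{KT\ln(KT/\epsilon)})$. These bounds do not improve with the margin. Violation $o(\sqrt T)$ is possible under Slater's condition, but then the regret must depend on the margin~\cite{SCMG}.

Thus the \emph{order} of (\ref{eq:intro}) at $\rho=0$ was known. To our knowledge, the logarithmic dependence on the margin, the exact constants, and the matching bandit bounds are new. Several of the works above also handle convex or time-varying constraints, which we do not consider.

Our method borrows several ideas. Keeping the constraint penalty inside the proximal step appears in~\cite{GLWY}. Potentials of the form $\exp([x]_+^2)$ appear in NormalHedge~\cite{CFH}, and reinvesting past gains is the principle of coin betting~\cite{OP}. The bandit algorithm uses the regularizer of INF and, like MOSS, widens its estimates only for actions played fewer than $T/K$ times~\cite{AB}. Phases of increasing reward that may end at any time are used in the lower bounds of~\cite{ISSS}.

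\section{Full Information Constrained Regret Minimization}

We begin with the intuition. An optimistic feasible set excludes a decision once its estimated violation exceeds a fixed number of standard deviations. A wrong exclusion can cost $T$, so this number is taken of order $\sqrt{\ln T}$ whatever the instance. We exclude nothing. A decision that looks infeasible by $z$ standard deviations is instead charged a penalty proportional to
\[
\Phi(z)=\exp\big(\tfrac12[z-1]_+^2\big)-1 .
\]
This grows just slowly enough that a feasible comparator pays a constant in expectation. When there is a margin, the learner can cheaply reduce its penalty, so $z$ stays small.

This idea alone gives (\ref{eq:intro}), whose second term is twice the optimal one. To remove the factor, observe that the penalties charged to the learner appear in the analysis as negative regret. They can therefore pay for larger penalties later. We estimate $\c$ from a window of $n$ samples and reinvest each penalty after a delay of $n$ rounds. The delay makes the weight of a penalty independent of the samples on which that penalty is evaluated.

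\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{PEWA} ($\eta$, $B$ and $n$)\\
initialize: $\q_1=\mathbf 1/K$, $\phi_1\equiv0$, and $\kappa_2=\dots=\kappa_{n+1}=B/(2n)$\\
\textbf{iterate} $t=1,\dots,T$\\
\hspace*{1em}If $t\ge2$, set $n_t=\min\{t-1,n\}$, $\overline\c_t=\frac1{n_t}\sum_{s=t-n_t}^{t-1}\c_s$, and\\
\hspace*{3em}$z_t(\p)=2\sqrt{n_t}\,(c_0-\p^\top\overline\c_t)$,\quad $\phi_t(\p)=\kappa_t\Phi(z_t(\p))$\\
\hspace*{1em}Play $\p_t=\arg\min_{\p\in\Delta}\{\eta\phi_t(\p)+\KL(\p\|\q_t)\}$ and observe $\r_t,\c_t$\\
\hspace*{1em}Set $\q_{t+1}\in\Delta$ proportional to $\p_t\circ\exp(\eta\r_t)$\\
\hspace*{1em}If $t\ge2$, set $\kappa_{t+n}=\frac12\big(\kappa_t+\phi_t(\p_t)\big)$\\
\textbf{end iterate}
\end{minipage}}
\caption{Penalized exponentially weighted average. The parameter $B$ is the extra regret spent on the constraint, and $n$ is the window length.}
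\label{fig:pewa}
\end{figure}

Figure~\ref{fig:pewa} gives the algorithm. The function $\Phi$ is convex, nondecreasing and continuously differentiable. The minimizer $\p_t$ has positive coordinates, and for $t\ge2$ its optimality condition is
\begin{equation}\label{eq:opt}
\p_t\propto\q_t\circ\exp(-\eta\nabla\phi_t(\p_t))=\q_t\circ\exp(\eta\lambda_t\overline\c_t),\qquad
\lambda_t=2\sqrt{n_t}\,\kappa_t\Phi'(z_t(\p_t)).
\end{equation}
After substituting the first relation, the right side of the second is nonincreasing in $\lambda_t$. So $\lambda_t$ solves a monotone scalar equation, and each bisection step takes $O(K)$ time.

\begin{theorem}\label{thm:main}
Let $B\in(0,T]$, $n\in[T]$ and $\eta=\sqrt{8\ln K/T}$. Put
\[
\gamma=\frac nT,\qquad a_\gamma=\sqrt{1-\gamma}+2\sqrt\gamma,\qquad b_\gamma=\frac{1+\gamma}{2\sqrt\gamma}.
\]
On every instance, PEWA satisfies
\begin{align*}
\E[\Reg]&\le\sqrt{\tfrac T2\ln K}+B,\\
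\E[\Vio^+]&\le a_\gamma\sqrt{\tfrac T2\ln\big(1+\tfrac HB\big)}+b_\gamma\sqrt{2T\ln K}+7\sqrt{T/\gamma}.
\end{align*}
\end{theorem}

The choice $B=\sqrt T$, $n=T$ gives (\ref{eq:intro}), with regret below $2\sqrt{T\ln K}$. The term $R_0:=\sqrt{(T/2)\ln K}$ is asymptotically the minimax regret without any constraint~\cite[Theorem 3.7]{CBL}. Note that $b_1=1$ and that $a_\gamma\to1$ as $\gamma\to0$. Section~\ref{sec:lower} shows that neither coefficient can be brought below $1$.

We need two facts about $\Phi$. The first is
\begin{equation}\label{eq:deriv}
\Phi'\ge\Phi,
\end{equation}
which holds because $e^{u^2/2}-1\le e^{u^2/2}\min\{1,u^2/2\}\le ue^{u^2/2}$ for $u\ge0$. The second is that if $b\ge\frac12$ and $\Pr(\xi>x)\le e^{-bx^2}$ for all $x\ge1$, then
\begin{equation}\label{eq:moment}
\E\,\Phi(\xi)=\int_1^\infty\Phi'(x)\Pr(\xi>x)\,dx
\le e^{\frac12-b}\int_0^\infty ue^{u^2/2-(u+1)^2/2}\,du=e^{-b}.
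\end{equation}
From now on $z_t$ stands for $z_t(\p_t)$, and
\[
u_t=[z_t-1]_+,\qquad U=\sum_{t=2}^T\kappa_t\Phi(z_t),\qquad W=\sum_{t=2}^T\sqrt{n_t}\,\kappa_t\Phi(z_t).
\]
The proof of the theorem rests on three lemmas. The first has no term in $\lambda_t^2$, because the penalty is applied before the decision is played.

\begin{lemma}[Primal Inequality]\label{lem:primal}
For every $\p\in\Delta$,
\[
\sum_{t=1}^T(\p-\p_t)^\top\r_t+\sum_{t=1}^T(\p_t-\p)^\top\nabla\phi_t(\p_t)\le R_0 .
\]
\end{lemma}
\begin{proof}
By the optimality condition for $\p_t$,
\begin{align*}
\eta(\p_t-\p)^\top\nabla\phi_t(\p_t)&=\sum_i(p_i-p^t_i)\ln\frac{p^t_i}{q^t_i}\\
&=\KL(\p\|\q_t)-\KL(\p\|\p_t)-\KL(\p_t\|\q_t).
\end{align*}
Hoeffding's lemma gives $\ln\sum_ip^t_ie^{\eta r^t_i}\le\eta\p_t^\top\r_t+\eta^2/8$, and hence
\[
\eta(\p-\p_t)^\top\r_t\le\KL(\p\|\p_t)-\KL(\p\|\q_{t+1})+\eta^2/8 .
\]
Add the two relations, sum over $t$, and use $\KL(\p\|\q_1)\le\ln K$. The resulting bound is $\ln K/\eta+\eta T/8=R_0$. \qed
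\end{proof}

\begin{lemma}[Dual Inequality]\label{lem:dual}
Fix a feasible $\p$ and let $s=\p^\top\c-c_0$. Put $\xi_t=2\sqrt{n_t}\,\p^\top(\c-\overline\c_t)$ and $\Xi(\p)=\sum_{t=2}^T\kappa_t\Phi(\xi_t)$. Then
\begin{gather*}
\sum_{t=1}^T(\p_t-\p)^\top\nabla\phi_t(\p_t)\ge U+2sW-\Xi(\p),\\
\E\,\Xi(\p)\le\frac23\,\E\sum_{t=2}^T\kappa_t\le\frac23(B+\E U).
\end{gather*}
\end{lemma}
\begin{proof}
For $t\ge2$ we have $z_t(\p)=\xi_t-2s\sqrt{n_t}$. By convexity and (\ref{eq:deriv}),
\begin{align*}
(\p_t-\p)^\top\nabla\phi_t(\p_t)&=\kappa_t\Phi'(z_t)\big(z_t-\xi_t+2s\sqrt{n_t}\big)\\
&\ge\kappa_t\big(\Phi(z_t)-\Phi(\xi_t)+2s\sqrt{n_t}\,\Phi(z_t)\big).
\end{align*}
Summing proves the first claim.

Hoeffding's inequality gives $\Pr(\xi_t>x)\le e^{-x^2/2}$ for $x>0$, so $\E\,\Phi(\xi_t)\le e^{-1/2}<\frac23$ by (\ref{eq:moment}). The weight $\kappa_t$ is constant for $t\le n+1$. For larger $t$ it is a function of $\c_1,\dots,\c_{t-n-1}$, while $\xi_t$ is a function of $\c_{t-n},\dots,\c_{t-1}$. Hence $\kappa_t$ and $\xi_t$ are independent, and $\E\,\Xi(\p)\le\frac23\E S$ with $S=\sum_{t=2}^T\kappa_t$. Finally, the initialization and the update rule give $S\le\frac B2+\frac12(S+U)$, that is, $S\le B+U$. \qed
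\end{proof}

\begin{lemma}[Growth Inequality]\label{lem:growth}
Let $A=1+W/(B\sqrt n)$ and $\Lambda=\ln A+4/\gamma$. On every sample path,
\[
\sum_{t=2}^T\frac{u_t}{2\sqrt{n_t}}\le a_\gamma\sqrt{T\Lambda/2}.
\]
\end{lemma}
\begin{proof}
Partition $\{2,\dots,T\}$ into the sets $I_j=\{j+1,j+1+n,\dots\}\cap[T]$, $j\in[n]$. Then $|I_j|\le2/\gamma$, and $n_t\ge j$ on $I_j$. Define
\[
L_j=\frac12\sum_{t\in I_j}u_t^2,\qquad y_j=\frac nB\sum_{t\in I_j}\kappa_t\Phi(z_t).
\]
Since $n_t\ge j$ on $I_j$, we have $\sum_j\sqrt j\,y_j\le nW/B\le n^{3/2}A$.

The update rule gives both $\kappa_{t+n}=\frac12\kappa_te^{u_t^2/2}$ and $\kappa_{t+n}\le\kappa_t+\frac12\kappa_t\Phi(z_t)$. Iterate each along $I_j$, starting from $\kappa_{j+1}=B/(2n)$. Comparing the results gives $2^{-|I_j|}e^{L_j}\le1+y_j$. Now $\ln(1+y)\le\ln a+y/a$ for all $a\ge1$ and $y\ge0$. Taking $a=An/j$ yields
\[
L_j\le\frac{2\ln2}\gamma+\ln A+\ln\frac nj+\frac{jy_j}{An}.
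\]
Let $v_j=1/(2\sqrt j)$. Comparison with integrals shows that
\[
\sum_{j=1}^n\ln\frac nj\le n,\qquad\sum_{j=1}^nv_j\le\sqrt n,\qquad\sum_{j=1}^nv_j\ln\frac nj\le2\sqrt n .
\]
The bound on $\sum_j\sqrt j\,y_j$ gives $\sum_jjy_j/(An)\le n$ and $\sum_jv_jjy_j/(An)\le\sqrt n/2$. As $2\ln2+\frac52<4$, we conclude that
\[
\sum_jL_j\le n\Lambda\qquad\text{and}\qquad\sum_jv_jL_j\le\sqrt n\,\Lambda .
\]
By Cauchy--Schwarz, the rounds $t\le n+1$ contribute at most $\sum_jv_j\sqrt{2L_j}\le\sqrt{2n\Lambda}$ to the sum in the lemma. There are at most $T-n$ other rounds, and each has $n_t=n$. They contribute at most
\[
\frac1{2\sqrt n}\sqrt{(T-n)\cdot2n\Lambda}=\sqrt{(T-n)\Lambda/2}.
\]
The two contributions add up to $a_\gamma\sqrt{T\Lambda/2}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
All variables are bounded for fixed $T$, so all expectations are finite. By Lemmas~\ref{lem:primal} and~\ref{lem:dual}, every feasible $\p$ with slack $s$ satisfies
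\begin{equation}\label{eq:master}
\E\sum_{t=1}^T(\p-\p_t)^\top\r_t+\frac13\E U+2s\,\E W\le R_0+B .
\end{equation}
Since $U,W\ge0$, the regret bound follows.

For the violation we may assume $R_0\le T$, since otherwise the claimed bound exceeds $T$. Apply (\ref{eq:master}) to a decision with $s=\rho$. The first term is at least $-T$, and $U\ge W/\sqrt n$. Therefore
\[
3T\ge\Big(\frac13+2\rho\sqrt n\Big)\frac{\E W}{\sqrt n}\ge\frac{\sqrt\gamma}3\big(1+\rho\sqrt T\big)\frac{\E W}{\sqrt n}.
\]
It follows that $\E A\le1+9H/(B\sqrt\gamma)$, and so $\E\Lambda\le\ln(1+H/B)+7/\gamma$ by Jensen's inequality. Lemma~\ref{lem:growth}, Jensen's inequality and $a_\gamma\le\sqrt5$ now give
\begin{equation}\label{eq:usum}
\E\sum_{t=2}^T\frac{u_t}{2\sqrt{n_t}}\le a_\gamma\sqrt{\tfrac T2\ln\big(1+\tfrac HB\big)}+4.2\sqrt{T/\gamma}.
\end{equation}
Let $e_t=\max_i[\overline c^t_i-c_i]_+$. Since $c_0-\p_t^\top\c=z_t/(2\sqrt{n_t})+\p_t^\top(\overline\c_t-\c)$,
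\begin{equation}\label{eq:decomp}
\Vio^+\le1+\sum_{t=2}^T\Big(\frac{1+u_t}{2\sqrt{n_t}}+e_t\Big).
\end{equation}
The expected maximum of $N$ centered sub-Gaussian variables with variance factor $v$ is at most $\sqrt{2v\ln N}$~\cite[Section 2.5]{BLM}. With $N=K+1$ and $v=1/(4n_t)$ this gives
\[
\E e_t\le\frac{\sqrt{2\ln(K+1)}}{2\sqrt{n_t}}\le\frac{\sqrt{2\ln K}+1/2}{2\sqrt{n_t}}.
\]
Moreover,
\[
\sum_{t=2}^T\frac1{2\sqrt{n_t}}\le\sqrt n+\frac{T-n}{2\sqrt n}=b_\gamma\sqrt T\le\sqrt{T/\gamma}.
\]
Substitute these bounds and (\ref{eq:usum}) into (\ref{eq:decomp}). We obtain the two main terms of the theorem and a remainder of at most $1+(4.2+1.5)\sqrt{T/\gamma}\le7\sqrt{T/\gamma}$. \qed
\end{proof}

\begin{remark}
With $m$ constraints, let $\rho$ be the largest slack that one decision achieves in all of them. Take $\phi_t$ to be the sum of $m$ penalties, each with its own weights and with budget $B/m$. Lemma~\ref{lem:primal} holds for the sum, and Lemmas~\ref{lem:dual} and~\ref{lem:growth} hold for each penalty. Dropping the nonnegative terms of the other constraints gives (\ref{eq:master}) for each one. So the regret bound is unchanged, and each constraint obeys the violation bound with $H/B$ replaced by $mH/B$.
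\end{remark}

\subsection{A High Probability Bound}

The same algorithm gives a high probability guarantee when $B$ is reduced.

\begin{theorem}\label{thm:hp}
Let $\epsilon\in(0,1)$, and run PEWA with $n=T$, $B=\epsilon\sqrt T$ and $\eta$ as above. With probability at least $1-\epsilon$, we have $\Reg\le R_0+\sqrt T$ and
\[
\Vio^+\le\sqrt{2T\ln K}+3\sqrt{T\ln(4\mu/\epsilon)}+6\sqrt T .
\]
\end{theorem}
\begin{proof}
Here $\kappa_t=B/(2T)$ for $2\le t\le T$, so $\E\,\Xi(\p)\le B/3$ by Lemma~\ref{lem:dual}. By Markov's inequality, with probability at least $1-2\epsilon/3$ we have $\Xi(\p)\le\sqrt T$ both for a best feasible decision and for a decision with slack $\rho$. On this event Lemmas~\ref{lem:primal} and~\ref{lem:dual} give the regret bound. Assuming $R_0\le T$ as before, they also give $U+2\rho W\le3T$. Hence $A\le1+3H/B\le4\mu/\epsilon$, and Lemma~\ref{lem:growth} yields
\[
\sum_{t=2}^T\frac{u_t}{2\sqrt{n_t}}\le\sqrt{2T\ln(4\mu/\epsilon)}+\sqrt{8T}.
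\]
Changing $\c_s$ changes $\sum_te_t$ by at most $d_s=\sum_{j=s}^{T-1}1/j$, and $\sum_sd_s^2=\sum_{j,k<T}1/\max\{j,k\}\le2T$. By the bounded differences inequality~\cite[Theorem 6.2]{BLM}, $\sum_te_t$ exceeds its mean by more than $\sqrt{T\ln(3/\epsilon)}$ with probability at most $\epsilon/3$. That mean is at most $\sqrt{2T\ln K}+\sqrt T/2$. Now apply (\ref{eq:decomp}). \qed
\end{proof}

\subsection{A Matching Lower Bound}\label{sec:lower}

Fix $\rho\in[0,\frac12]$ and consider the instances with margin at least $\rho$. Among algorithms with $\E[\Reg]\le R$ on all of them, let $V^*=V^*(T,K,\rho,R)$ be the infimum of the worst-case value of $\E[\Vio]$. These algorithms may be randomized and may know $\rho$. The quantities $H$ and $\mu$ are given by (\ref{eq:H}). Limits below are taken along arbitrary sequences of $(T,K,\rho,R)$ with $R\ge1$.

\begin{theorem}\label{thm:lower}
\textnormal{(a)} If $H/R\to\infty$, then $V^*\ge(1-o(1))\sqrt{\frac T2\ln(H/R)}$.

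\noindent\textnormal{(b)} If $K\to\infty$, $\ln K=o(T)$, $R=o(T)$ and $\rho R=o(\sqrt{T\ln K})$, then $V^*\ge(1-o(1))\sqrt{2T\ln K}$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together with Theorem~\ref{thm:main}, it gives the following description of $V^*$.

\begin{corollary}\label{cor:sharp}
Assume $R\ge R_0+\sqrt T$.

\noindent\textnormal{(i)} If $K$ is fixed and $H/R\to\infty$, then
\[
V^*=(1+o(1))\sqrt{\frac T2\ln\frac{T}{R(1+\rho\sqrt T)}} .
\]
In particular, $V^*=(\frac12+o(1))\sqrt{T\ln T}$ when $\rho=0$ and $R=3\sqrt{T\ln K}$.

\noindent\textnormal{(ii)} Suppose $\mu\to\infty$, $\ln K=o(T)$ and $R=O(\sqrt{T\ln K})$. Let $V_1=\sqrt{(T/2)\ln\mu}$ and $V_2=\sqrt{2T\ln K}$. Then
\[
(1-o(1))\max\{V_1,V_2\}\le V^*\le(1+o(1))(2V_1+V_2).
\]
Moreover $V^*\sim V_1$ if $\ln K=o(\ln\mu)$, and $V^*\sim V_2$ if $\ln\mu=o(\ln K)$.
\end{corollary}
\begin{proof}
The bound of Theorem~\ref{thm:main} decreases with the margin, so it bounds $V^*$ whenever $R_0+B\le R$.

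For (i), take $B=R-R_0$, which lies between $R/(1+\sqrt{\ln K})$ and $R$. Take $n=\lceil\gamma_0T\rceil$ for a fixed $\gamma_0\in(0,1)$, pass to the limit, and then let $\gamma_0\to0$. This gives the upper bound, and Theorem~\ref{thm:lower}(a) gives the lower bound.

For the upper bounds in (ii), take $B=\sqrt T$, so that $\ln(1+H/B)\sim\ln\mu$. The choice $n=T$ gives $(1+o(1))(2V_1+V_2)$. If $\ln K=o(\ln\mu)$, choosing $n$ as in (i) gives $(1+o(1))V_1$. For the lower bound, split the sequence in two. Where $V_1\ge V_2$ we have $\ln K\le\ln\mu$, so $\ln(H/R)\ge\ln\mu-\frac12\ln\ln\mu-O(1)$ and Theorem~\ref{thm:lower}(a) applies. Where $V_1<V_2$ we have $K\to\infty$, and Theorem~\ref{thm:lower}(b) applies because $\rho\to0$. \qed
\end{proof}

\section{Bandit Constrained Regret Minimization}

Under bandit feedback, different actions are estimated with different accuracy. We give each action its own width and replace $\Phi$ by its perspective
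\[
h(x,y)=y\,\Phi(x/y),\qquad y>0.
\]
This function is jointly convex, nondecreasing in $x$ and nonincreasing in $y$, and $\partial_xh=\Phi'(x/y)$.

Assume $T\ge K$ and let $\tau=T/K$. Let $N^t_i$ be the number of plays of action $i$ before round $t$. Let $\widehat c^t_i$ be the mean of the constraint values seen in those plays, with $\widehat c^t_i=1$ if there are none. The widths are $w^t_i=w(N^t_i)$, where
\[
w(N)=\tau^{-1/2}\max\{1,\tau/N\}^{3/4}\quad(N\ge1),\qquad w(0)=w(1).
\]
In place of $\KL$ we use $D(\p,\q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2/\sqrt{q_i}$, the Bregman divergence of $-2\sum_i\sqrt{p_i}$. Figure~\ref{fig:bandit} gives the algorithm. We do not seek sharp constants here, so there is no reinvestment.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{BanditPEWA} ($\eta$)\\
initialize: $\q_1=\mathbf 1/K$\\
\textbf{iterate} $t=1,\dots,T$\\
\hspace*{1em}Set $\phi_t(\p)=h(c_0-\p^\top\widehat\c_t,\;\p^\top\w_t)$\\
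\hspace*{1em}Set $\p_t=\arg\min_{\p\in\Delta}\{\eta\phi_t(\p)+D(\p,\q_t)\}$\\
\hspace*{1em}Draw $i_t\sim\p_t$ and observe $r^t_{i_t},c^t_{i_t}$\\
\hspace*{1em}Set $\widehat\ell^t_{i_t}=(1-r^t_{i_t})/p^t_{i_t}$, and $\widehat\ell^t_i=0$ for $i\ne i_t$\\
\hspace*{1em}Set $\q_{t+1}=\arg\min_{\q\in\Delta}\{\eta\q^\top\hl_t+D(\q,\p_t)\}$\\
\textbf{end iterate}
\end{minipage}}
\caption{The penalized algorithm for bandit feedback.}
\label{fig:bandit}
\end{figure}

\begin{theorem}\label{thm:bandit}
Let $\eta=\sqrt{2/T}$ and $\mu_K=\min\{\sqrt{T/K},1/\rho\}$. On every instance, BanditPEWA satisfies
\[
\E[\Reg]\le5\sqrt{KT},\qquad\E[\Vio^+]\le\sqrt{KT}\,\big(38+12\sqrt{\ln\mu_K}\big).
\]
\end{theorem}
\begin{proof}
\emph{Primal inequality.} All iterates have positive coordinates, because the gradient of the regularizer is unbounded at the boundary. The optimality conditions give, for every $\p\in\Delta$,
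\begin{align*}
\eta(\p_t-\p)^\top\nabla\phi_t(\p_t)&\le D(\p,\q_t)-D(\p,\p_t),\\
\eta(\q_{t+1}-\p)^\top\hl_t&\le D(\p,\p_t)-D(\p,\q_{t+1})-D(\q_{t+1},\p_t).
\end{align*}
For $a>0$ and $b,l\ge0$ we have
\[
l(a^2-b^2)-(a-b)^2/a\le2al(a-b)-(a-b)^2/a\le a^3l^2 .
\]
Applying this in each coordinate shows that
\[
\eta(\p_t-\q_{t+1})^\top\hl_t-D(\q_{t+1},\p_t)\le\eta^2\sum_i(p^t_i)^{3/2}(\widehat\ell^t_i)^2 .
\]
Given the past, the right side has mean at most $\eta^2\sqrt K$, and $\hl_t$ has mean $\mathbf 1-\r_t$. Sum these inequalities over $t$ and use $D(\p,\q_1)\le2\sqrt K$ to get
\begin{equation}\label{eq:bprimal}
\E\sum_{t=1}^T\big[(\p-\p_t)^\top\r_t+(\p_t-\p)^\top\nabla\phi_t(\p_t)\big]\le2\sqrt{2KT}.
\end{equation}

\emph{Dual inequality.} We may assume that the successive constraint values of each action are read from an i.i.d.\ sequence drawn before play~\cite[Section 4.6]{LS}. Let $d_{i,N}$ be $c_i$ minus the mean of the first $N$ values of action $i$, and let $G_i=\sup_{N\ge1}h(d_{i,N},w(N))$. Put $y_t=\p_t^\top\w_t$, $z_t=(c_0-\p_t^\top\widehat\c_t)/y_t$ and $u_t=[z_t-1]_+$.

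If $\p$ is feasible with slack $s$, then $c_0-\p^\top\widehat\c_t=\p^\top(\c-\widehat\c_t)-s$. The convexity of $h$, used twice, and (\ref{eq:deriv}) give
\begin{align}
(\p_t-\p)^\top\nabla\phi_t(\p_t)&\ge y_t\Phi(z_t)-h\big(\p^\top(\c-\widehat\c_t),\p^\top\w_t\big)+s\Phi'(z_t)\nonumber\\
&\ge(y_t+s)\Phi(z_t)-\sum_ip_iG_i .\label{eq:bdual}
\end{align}
Unplayed actions contribute zero in the last step, since $c_i-1\le0$.

We next bound $\E G_i$. For $x>0$, the process $\exp(4xNd_{i,N}-2x^2N)$ is a supermartingale in $N$ by Hoeffding's lemma. The maximal inequality for nonnegative supermartingales then gives, for all $N_0>0$,
\[
\Pr\Big(\sup_{N\ge N_0}d_{i,N}>x\Big)\le e^{-2N_0x^2}.
\]
For $k\ge0$ let $\omega_k=\tau^{-1/2}2^{3k/4}$ and $\zeta_k=\sup\{d_{i,N}/\omega_k:N\ge\tau2^{-k-1}\}$. Then $\Pr(\zeta_k>x)\le\exp(-2^{k/2}x^2)$. Given $N\ge1$, take the least $k\ge0$ with $N\ge\tau2^{-k-1}$. For this $k$ we have $w(N)\ge\omega_k$, so $h(d_{i,N},w(N))\le\omega_k\Phi(\zeta_k)$. By (\ref{eq:moment}),
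\[
\E G_i\le\tau^{-1/2}\sum_{k\ge0}2^{3k/4}\exp(-2^{k/2})\le2\tau^{-1/2}.
\]
Combining this with (\ref{eq:bprimal}), (\ref{eq:bdual}) and $y_t\ge\tau^{-1/2}$, we obtain
\begin{equation}\label{eq:bmaster}
\E\sum_{t=1}^T(\p-\p_t)^\top\r_t+(\tau^{-1/2}+s)\,\E\sum_{t=1}^T\Phi(z_t)\le5\sqrt{KT}.
\end{equation}
This proves the regret bound.

\emph{Violation.} By the definition of $z_t$, and since $i_t\sim\p_t$,
\begin{equation}\label{eq:bdecomp}
\E[\Vio^+]\le\E\sum_ty_t(1+u_t)+\E\sum_t[\widehat c^t_{i_t}-c_{i_t}]_+ .
\end{equation}
Each pair $(i,N)$ occurs at most once as $(i_t,N^t_{i_t})$. By Hoeffding's inequality, the second term is therefore at most
\[
K+T\tau^{-1/2}+K\int_{\tau^{-1/2}}^\infty\sum_{N\ge1}e^{-2Nx^2}dx\le K+\sqrt{KT}+\frac{K\sqrt\tau}2\le\frac52\sqrt{KT}.
\]
For the first term, write $\|X\|_a=(\frac1T\sum_t\E|X_t|^a)^{1/a}$. Taking $s=\rho$ in (\ref{eq:bmaster}) gives $\E\sum_t\Phi(z_t)\le6T\mu_K$. Since $\mu_K\ge1$ and $\ln(1+x)\le3x^{1/3}$ for $x\ge0$,
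\[
u_t^2/2=\ln(1+\Phi(z_t))\le\ln\mu_K+3\big(\Phi(z_t)/\mu_K\big)^{1/3}.
\]
Hence $\|1+u\|_6\le1+\sqrt{2\ln\mu_K}+6^{2/3}$. By Jensen's inequality,
\begin{align*}
\E\sum_t(\sqrt\tau\,y_t)^{6/5}&\le\E\sum_t\big(\sqrt\tau\,w(N^t_{i_t})\big)^{6/5}\\
&\le T+K\Big(\tau^{9/10}+\sum_{1\le N\le\tau}(\tau/N)^{9/10}\Big)\le12T,
\end{align*}
so $\|y\|_{6/5}\le8\tau^{-1/2}$. By H\"older's inequality, the first term of (\ref{eq:bdecomp}) is at most $T\|y\|_{6/5}\|1+u\|_6\le\sqrt{KT}(35+12\sqrt{\ln\mu_K})$. \qed
\end{proof}

\begin{theorem}\label{thm:blower}
Let $\rho\in[0,\frac12]$ and $R\ge\sqrt{KT}$, and suppose that
\[
x:=\ln\frac{T}{R(1+\rho\sqrt{T/K})}\ge32 .
\]
If a bandit algorithm has $\E[\Reg]\le R$ on all instances with margin $\rho$, then $\E[\Vio]\ge\frac1{12}\sqrt{KTx}$ on one of them.
\end{theorem}

The proof is in Appendix~\ref{app:blower}. For $R=5\sqrt{KT}$ we have $x\ge\ln(\mu_K/10)$. So the violation bound of Theorem~\ref{thm:bandit} is optimal up to an absolute factor once $\mu_K$ exceeds an absolute constant.

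\section{Conclusions and Future Works}

With an extra regret of $\sqrt T$ over the unconstrained rate, a stochastic constraint can be enforced up to violation $O(\sqrt{T\ln(K\mu)})$, where $\mu=\min\{\sqrt T,1/\rho\}$ need not be known. For large $\mu$ and $\ln K=o(T)$ this order is optimal. If one of $\ln K$ and $\ln\mu$ dominates, PEWA with a suitable window also attains the optimal constant.

We have not determined the constant when $\ln K$ and $\ln\mu$ are comparable, where our bounds differ by a factor of at most $3+o(1)$, or under bandit feedback. Our analysis also uses a fixed linear constraint. It would be interesting to know whether the logarithmic dependence on the margin extends to general convex constraints.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All instances in the appendices have $c_0=\frac12$. A \emph{safe} action always has reward $0$ and constraint value $\frac12+\rho$. The other actions have independent Bernoulli constraint values with means at most $\frac12$. Every instance contains a safe action, so its margin is exactly $\rho$. We identify an instance with the law it induces on the samples and the learner's internal randomness.

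\begin{lemma}\label{lem:test}
Fix $\delta\in(0,1)$. Let $x\to\infty$ with $x=o(t)$, and put $\theta=(1-\delta)\sqrt{x/(2t)}$. Let $\nu$ and $\nu'$ be the laws of $t$ independent Bernoulli variables with means $\frac12$ and $\frac12-\theta$, in either order. Then $\nu\big(d\nu/d\nu'>e^{(1-\delta)x}\big)\to0$.
\end{lemma}
\begin{proof}
Under $\nu$, the variable $\ln(d\nu/d\nu')$ is a sum of $t$ independent terms. Each has absolute value $O(\theta)$ and mean $2\theta^2+O(\theta^4)$. The sum thus has mean $(1+o(1))(1-\delta)^2x$ and variance $O(x)$. Apply Chebyshev's inequality. \qed
\end{proof}

\noindent\textbf{Part (a).} Fix $\delta\in(0,1)$. Let $x=\ln(H/R)\le\ln T$ and $\theta=(1-\delta)\sqrt{x/(2T)}$. Eventually $\theta\ge T^{-1/2}$. Action $1$ always has reward $1$, and all other actions are safe. The constraint mean of action $1$ is $\frac12-\theta$ under $\PP$ and $\frac12$ under $\QQ$. Define
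\[
N=\sum_t(1-p^t_1),\qquad X=\min\{1,(1+\rho/\theta)N/T\}\le N/H .
\]
Under $\PP$,
\begin{equation}\label{eq:X}
\Vio=[\theta(T-N)-\rho N]_+=\theta T(1-X).
\end{equation}
Under $\QQ$ action $1$ is feasible, so $\E_\QQ N\le R$ and $\E_\QQ X\le e^{-x}$. By Lemma~\ref{lem:test},
\[
\E_\PP X\le e^{(1-\delta)x}\,\E_\QQ X+\PP\big(d\PP/d\QQ>e^{(1-\delta)x}\big)\to0 .
\]
Hence $\E_\PP[\Vio]\ge(1-o(1))(1-\delta)\sqrt{Tx/2}$, uniformly over algorithms. Let $\delta\to0$. \qed

\medskip\noindent\textbf{Part (b).} We force the learner through a sequence of groups of infeasible actions. While a group has the best reward, the learner cannot rule out that one of its members is feasible. The reward gaps grow geometrically, so gains from earlier phases cannot pay for avoiding the current group.

\emph{The instance.} Fix $\delta\in(0,\frac14)$ and an integer $J\ge2$. Let $M=\lfloor(K-1)/J\rfloor$, $d=\lfloor T/J\rfloor$ and $\beta=\delta^2/(2J)$. For $j\in[J]$ put
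\[
\theta_j=(1-\delta)\sqrt{\frac{\ln M}{2jd}},\qquad g_j=\beta^{J-j}\min\{1,\theta_J/\rho\}.
\]
The hypotheses imply $M\to\infty$, $\ln M=o(d)$ and $R=o(g_jd)$ for each $j$.

The instance $\PP$ has $J$ groups of $M$ actions, and the remaining actions are safe. Actions in group $j$ have constraint mean $\frac12-\theta_j$. Phase $j$ consists of the rounds $(j-1)d<t\le jd$. During it, group $j$ has reward $1$ and the other groups have reward $1-g_j$. All rewards are $0$ after phase $J$. Let
\[
S_j=\sum_{t\text{ in phase }j}(1-\p_t^\top\r_t)\ge0,\qquad E_j=\{S_j>\delta g_jd\}.
\]

\emph{The events $E_j$ are unlikely.} For an action $i$ in group $j$, obtain $\QQ_i$ from $\PP$ by raising the constraint mean of $i$ to $\frac12$ and setting all rewards after phase $j$ to $0$. Action $i$ is feasible under $\QQ_i$, and in a phase $k<j$ the learner gains at most $g_k$ per round over it. The regret guarantee therefore gives
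\[
\E_{\QQ_i}S_j\le R+d\sum_{k<j}g_k\le R+2\beta g_jd .
\]
By Markov's inequality, $\QQ_i(E_j)\le\delta/J+o(1)$, uniformly in $i$.

The event $E_j$ depends only on the first $jd$ rounds, in which $\PP$ and $\QQ_i$ have the same rewards. Let $Z_i$ be the likelihood ratio of $\QQ_i$ to $\PP$ on these rounds. It depends only on the samples of action $i$, so the $Z_i$ in group $j$ are i.i.d.\ under $\PP$. Let $Z_i'=Z_i$ if $Z_i\le M^{1-\delta}$ and $Z_i'=0$ otherwise, and let $\overline Z$ be the average of the $Z_i'$ over the group. Lemma~\ref{lem:test} with $x=\ln M$ and $t=jd$ gives
\[
\E_\PP\overline Z=\QQ_i(Z_i\le M^{1-\delta})\to1 .
\]
Also $\mathrm{Var}_\PP\,\overline Z\le\E_\PP[(Z_i')^2]/M\le M^{-\delta}$. Hence $\E_\PP|\overline Z-1|\to0$, and
\[
\PP(E_j)\le\E_\PP[\overline Z\,1_{E_j}]+o(1)\le\frac1M\sum_i\QQ_i(E_j)+o(1)\le\frac\delta J+o(1).
\]
So with $\PP$-probability at least $1-\delta-o(1)$, none of the events $E_j$ occurs.

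\emph{The violation.} Under $\PP$, every action $i$ and every round $t$ of phase $j$ satisfy
\[
c_0-c_i\ge\theta_j\big(1-2(1-r^t_i)/g_j\big).
\]
For group $j$ this is an equality. For the other groups the right side is negative. For a safe action the right side is at most $-\theta_j/g_j\le-\rho$, because $g_j\le1$ and $g_j\rho\le\theta_J\le\theta_j$.

Average this inequality over $\p_t$ and sum over $t$. Fewer than $J$ rounds follow the last phase. If no $E_j$ occurs, we obtain
\begin{align*}
\sum_{t=1}^T(c_0-\p_t^\top\c)&\ge(1-2\delta)\,d\sum_{j=1}^J\theta_j-J\\
&\ge(1-2\delta)(1-\delta)(\sqrt J-1)\sqrt{2d\ln M}-J .
\end{align*}
Since $Jd\ln M\sim T\ln K$, it follows that
\[
\liminf\frac{V^*}{\sqrt{2T\ln K}}\ge(1-2\delta)(1-\delta)^2(1-J^{-1/2}).
\]
Let $\delta\to0$ and $J\to\infty$. \qed

\section{Proof of Theorem~\ref{thm:blower}}\label{app:blower}

Let $\theta=\sqrt{x/(32\tau)}$. Since $32\le x\le\frac12\ln\tau$, we have $\tau^{-1/2}\le\theta<\frac12$. In the instance $\PP$, action $K$ is safe, and every other action has reward $1$ and constraint mean $\frac12-\theta$. Some action $i<K$ is played at most $T/(K-1)\le2\tau$ times in expectation. Obtain $\QQ$ by raising its constraint mean to $\frac12$.

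Restrict both laws to the learner's decisions and observations. By the chain rule~\cite[Lemma 15.1]{LS}, $\KL(\PP\|\QQ)$ equals the expected number of plays of $i$ under $\PP$ times the divergence of one observation. The latter is at most $4\theta^2$, so $\KL(\PP\|\QQ)\le8\tau\theta^2=x/4$.

Let $N=\sum_tp^t_K$ and $X=\min\{1,(1+\rho/\theta)N/T\}$. Then (\ref{eq:X}) holds under $\PP$. Under $\QQ$ action $i$ is feasible, so $\E_\QQ N\le R$ and $\E_\QQ X\le e^{-x}$. Apply the variational inequality $\E_\PP f\le\KL(\PP\|\QQ)+\ln\E_\QQ e^f$ to $f=xX$. Since $e^{xX}\le1+e^xX$ for $X\in[0,1]$, it gives
\[
x\,\E_\PP X\le x/4+\ln2 .
\]
Thus $\E_\PP X\le\frac12$, and $\E_\PP[\Vio]\ge\theta T/2\ge\frac1{12}\sqrt{KTx}$. \qed

\end{document}
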